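\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\title{A short derivation of the bias and variance of bagged cross-validated bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BCFH} gave first order formulae for the bias and variance of a kernel density bandwidth obtained by averaging cross-validation bandwidths over $N$ subsamples of size $m$ from $n$ observations. We derive both from one linearization of the cross-validation equation. The argument involves only two derivatives of the criterion and no limit distribution. It shows that the published variance formula lacks a term, and we prove the corrected formula over the whole original range of $m$ and $N$. The additional term is negligible when $N$ is moderate or $m$ is large, but not in general. For smooth kernels and densities we evaluate it, and so determine exactly when the published formula is true.
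\end{abstract}

\section{Introduction}

Least squares cross-validation \citep{Rudemo,Bowman} selects the bandwidth of a kernel density estimator by minimizing an estimate of its risk. The method needs no pilot estimate, but its relative error decreases only like $n^{-1/10}$ \citep{HM,ST}. One remedy is to cross-validate on subsets of the data, and then to average and rescale. The subsets may form a partition \citep{Marron,BH}, or they may be drawn at random, in which case one speaks of bagging \citep{HR}.

The present paper concerns Theorem~1 of \citet{BCFH}, on the bias and variance of the bagged bandwidth when the number of subsamples is finite. Theirs is the only proof known to us. It bounds the third and fourth derivatives of the criterion, passes to a grid of bandwidths and applies a bivariate central limit theorem. The variances and covariances that it needs are taken from \citet{HM} and \citet{BH}, and the bias is read off from the mean of a limit law. Our contributions are the following.

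(i) We give a short, self-contained proof. Comparing the criterion at its minimizer and at the optimal bandwidth bounds every moment of the selector. Expectations can then be taken directly in the equation that the selector solves, and none of the steps just listed is required.

(ii) We correct the variance formula by adding a term, and we correct a misprinted exponent in its constant. The bias formula is unchanged.

(iii) We show that the new term cannot be omitted. In the smooth case its coefficient is the information bound of \citet{FM}.

The tools are standard. The $U$-statistic form of the criterion is that of \citet{HM} and \citet{ST}, and \citet{BH} traced the bias to the covariance of its first two derivatives. Our tail bound uses the peeling device of $M$-estimation \citep[\S3.2]{VW}. The effect of subsampling is computed from the decomposition of \citet{Hoeffding} and \citet{ES}, as is usual for subsample averages; see \citet{Su} for a recent account.

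\section{Methodology}\label{sec:meth}

Let $X_1,\ldots,X_n$ be independent with density $f$, and write $R(g)=\int g^2$ and $\mu_j(g)=\int u^jg(u)\dd u$. For $m\le n$, the first $m$ observations give the estimator
\[
\hat f_h(x)=\frac1{mh}\sum_{i=1}^mK\left(\frac{x-X_i}h\right).
\]
Denote its mean integrated squared error by $M(h)$, and let $h_{m0}$ minimize $M$. Under the assumptions of Section~\ref{sec:asym} it is classical \citep[Ch.~3]{Silverman} that
\[
h_{m0}\sim Cm^{-1/5},\qquad C=\{R(K)/R(f'')\}^{1/5}.
\]
With $\gamma_m=(1-1/m)K*K-2K$, the leave-one-out criterion is
\begin{equation}\label{cv}
CV(h)=\frac{R(K)}{mh}+\frac1{m(m-1)h}\sum_{1\le i\ne j\le m}\gamma_m\left(\frac{X_i-X_j}h\right),
\end{equation}
and its mean is $M(h)-R(f)$. Fix any $a$ with $0<a<C<1/a$, and let $\hat h_m$ be the smallest minimizer of $CV$ over $I_m=[am^{-1/5},a^{-1}m^{-1/5}]$.

\citet{BCFH} confine the search to the same range in the proof of their Lemma~1. Some restriction is unavoidable if the bias is to exist. For the Gaussian kernel, (\ref{cv}) is negative for large $h$, and positive whenever $h$ is below a small multiple of $D=\min_{i\ne j}|X_i-X_j|$. If the tails of $f$ behave like $1/(|x|\log^2|x|)$, then $P(D>x)$ is at least of order $(\log x)^{-2m}$ as $x\to\infty$, so the unrestricted minimizer has infinite mean.

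Now draw $N$ subsets of size $m$ uniformly from $\{1,\ldots,n\}$, independently of each other and of the data. If $\hat h_{m,1},\ldots,\hat h_{m,N}$ are the cross-validation bandwidths of the corresponding subsamples, the bagged bandwidth is
\[
\hat h(m,N)=\left(\frac mn\right)^{1/5}\frac1N\sum_{i=1}^N\hat h_{m,i}.
\]

\section{Asymptotic results}\label{sec:asym}

The first two derivatives of (\ref{cv}) bring in the functions $V$ and $W$ of \citet{BH}. In terms of $\gamma=K*K-2K$,
\[
V(u)=\tfrac12\{\gamma(u)+u\gamma'(u)\},\qquad W(u)=2V(u)+uV'(u).
\]
The constants that we need are
\begin{gather*}
A=\frac{8R(V)R(f)}{25R(K)^{9/5}R(f'')^{1/5}},\qquad
\mu_{\rm CV}=-\frac{8R(f)\int VW}{25R(K)^{8/5}R(f'')^{2/5}},\\
\mu_{\rm rescale}=\frac{R(K)^{3/5}R(f''')\mu_4(K)}{20R(f'')^{8/5}}.
\end{gather*}
The influence of a single observation on $\hat h_m$ is measured by
\[
\lambda_m=C^{-2}m^{12/5}\var\{E(\hat h_m\mid X_1)\}.
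\]
We work under the four conditions of \citet{BCFH}.

\begin{assumption}\label{A1}
Both $m$ and $n$ diverge, $m/n\to0$, and $N$ has a finite or infinite limit.
\end{assumption}
\begin{assumption}\label{A2}
The kernel $K$ is an even probability density with two derivatives, and $\mu_2(K)=1$.
\end{assumption}
\begin{assumption}\label{A3}
For some $a_1,a_2>0$, $K(u)+|K'(u)|=o\{\exp(-a_1u^{a_2})\}$ as $u\to\infty$.
\end{assumption}
\begin{assumption}\label{A4}
The density $f$ has bounded, continuous derivatives up to order three.
\end{assumption}

We also take $R(f'')$, $R(f''')$ and $R(W)$ to be finite throughout, as is implicit in that paper. The first two occur in its constants. The third is proportional to the limiting variance of $CV''$, on which its proof relies.

\begin{theorem}\label{th1}
Under Assumptions \ref{A1}--\ref{A4},
\begin{equation}\label{bias}
E\{\hat h(m,N)\}-h_{n0}=m^{-1/5}n^{-1/5}\left(\mu_{\rm CV}+\mu_{\rm rescale}m^{-1/5}\right)+o\left(m^{-1/5}n^{-1/5}\right)
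\end{equation}
and
\begin{equation}\label{var}
\begin{split}
\var\{\hat h(m,N)\}={}&AC^2m^{-1/5}n^{-2/5}\left\{\frac1N+\left(\frac mn\right)^2\right\}+C^2\lambda_mn^{-7/5}\\
&+o\left(\frac{m^{-1/5}n^{-2/5}}N+m^{9/5}n^{-12/5}\right),
\end{split}
\end{equation}
where $\lambda_m=O(m^{3/5+\eta})$ for every $\eta>0$.
\end{theorem}

Expression (\ref{bias}) is the published bias formula. Its $\mu_{\rm rescale}$ term, due to \citet{Marron}, is absorbed by the remainder and is displayed only for comparison. Integration by parts gives $\int VW=3R(V)/2$, so that $\mu_{\rm CV}=-3AC/2$.

The published variance formula is (\ref{var}) without the term in $\lambda_m$. It is therefore true if and only if
\begin{equation}\label{iff}
\lambda_m=o\left(\frac n{Nm^{1/5}}+\frac{m^{9/5}}n\right).
\end{equation}
By the last part of Theorem~\ref{th1}, this holds whenever, for some $\eta>0$,
\begin{equation}\label{suff}
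N=O\left(nm^{-4/5-\eta}\right)\qquad\text{or}\qquad n=O\left(m^{6/5-\eta}\right).
\end{equation}
The first case includes all $m$ when $N$ is bounded, or more generally when $N=O(n/m)$. The second includes all $N$ when $m$ is at least of order $n^{10/11}$, the size at which the squared bias balances $m^{9/5}n^{-12/5}$.

In equation (22) of the arXiv version of \citet{BCFH}, the denominator of $A$ contains $R(f'')$ instead of $R(f'')^{1/5}$. This must be a misprint, since $A$ is invariant to scale. Our value agrees with equation (11) of \citet{BH}.

\section{Admissible subsample sizes}\label{sec:range}

Additional smoothness makes condition (\ref{iff}) explicit.

\begin{theorem}\label{th2}
Suppose in addition that $K$ has six continuous derivatives, each obeying the tail bound of Assumption~\ref{A3}, and that $f^{(4)}$ exists and is bounded and continuous. Then
\[
\lambda_m\to B=\frac{4\var\{f^{(4)}(X_1)\}}{25R(f'')^2}>0.
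\]
Hence the term in $\lambda_m$ can be dropped from (\ref{var}) if and only if $n/(Nm^{1/5})+m^{9/5}/n\to\infty$.
\end{theorem}

For very large $N$ the requirement is $m/n^{5/9}\to\infty$. Theorem~2 of \citet{BH}, on repeated partitions, carries the equivalent restriction that the number of groups be $o(n^{4/9})$. Assumption~\ref{A1} contains no such restriction.

For example, let $K$ and $f$ be normal densities, $N=n$ and $m\sim n^{1/2}/3$. The published formula makes $\var\{\hat h(m,N)\}/h_{n0}^2$ of order $n^{-11/10}$, whereas it is asymptotic to $B/n$. The search interval is not responsible for this failure. Without it, $H=\hat h(m,N)$ is scale equivariant, and the Cram\'er--Rao inequality for the $N(0,\sigma^2)$ family gives $\var(H)\ge\{E(H)\}^2/(2n)$. This again contradicts the published pair of formulae.

\section{Discussion}

The three terms of (\ref{var}) have separate origins. The term in $1/N$ is Monte Carlo error. The factor $(m/n)^2$ is essentially the chance that a given pair of observations enters a subsample, and it appears because almost all the variance of $\hat h_m$ is due to pairs. The small share due to single observations is reduced only by the factor $m/n$, and so it can dominate when the subsamples are small and numerous.

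We have not found the exact order of $\lambda_m$ under Assumptions \ref{A2}--\ref{A4} alone. For kernels or densities outside Theorem~\ref{th2}, criterion (\ref{iff}) is still necessary and sufficient, but the explicit conditions (\ref{suff}) are only sufficient.

\appendix
\section*{Appendix 1. Theoretical results}

Here we prove Theorem~\ref{th1}, after one lemma on quadratic statistics. Put $b=h_{m0}$ and $\eps=b^{1/2}$, which is of exact order $m^{-1/10}$, and let $m$ be large. The letters $c$ and $c_r$ denote positive constants that may change from line to line. We write $Y=O_r(x)$ if $\|Y\|_r=(E|Y|^r)^{1/r}=O(x)$, and $Y=O_*(x)$ if this holds for every finite $r$. By H\"older's inequality, $O_*(x)O_*(y)=O_*(xy)$.

Assumption~\ref{A4} makes $f$ bounded. The density $\rho$ of $X_1-X_2$ has as its Fourier transform the squared modulus of that of $f$. Hence $\rho\le\rho(0)=R(f)$. Since $R(f''')<\infty$, it also follows that $\rho$ has six bounded, continuous derivatives, with $\rho^{(4)}(0)=R(f'')$.

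For an even function $g\in L^2$, let $g_{ij}=g\{(X_i-X_j)/b\}$ and
\[
\bar g_{ij}=g_{ij}-E(g_{ij}\mid X_i)-E(g_{ij}\mid X_j)+E(g_{ij}),\qquad
Q(g)=\frac1{m-1}\sum_{i\ne j}\bar g_{ij}.
\]

\begin{lemma}\label{lem}
Let $g,k\in L^2$ be even.

{\rm(a)} $\|Q(g)\|_2\le c\,\eps R(g)^{1/2}$.

{\rm(b)} If $g$ and $k$ are fixed and $g\in L^1$, then $E\{Q(g)Q(k)\}=2bR(f)\int gk+o(b)$.

{\rm(c)} $Q(g)=O_*(\eps)$, uniformly over any class on which $\sup|g|+\int|g|$ is bounded.
\end{lemma}

\begin{proof}
Since $E(\bar g_{ij}\mid X_i)=0$, terms belonging to different unordered pairs are uncorrelated, and
\[
E\{Q(g)Q(k)\}=\frac{2m}{m-1}E(\bar g_{12}\bar k_{12})=\frac{2m}{m-1}E(\bar g_{12}k_{12}).
\]
Also $E(g_{12}k_{12})=b\int g(u)k(u)\rho(bu)\dd u$. Part (a) follows because $\|\bar g_{12}\|_2\le\|g_{12}\|_2$. Part (b) follows by dominated convergence, because $|\bar g_{12}-g_{12}|\le cb\int|g|$ and $E|k_{12}|=O(\eps)$.

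In (c) we have $|\bar g_{12}|\le c$ and $E(|\bar g_{12}|\mid X_1)\le cb$. Expand $E\{Q(g)^r\}$ for even $r$, and view each product as a graph with one edge $ij$ for each factor $\bar g_{ij}$. A product has mean zero if some index occurs only once, so only graphs with $v\le r$ vertices contribute. There are $O(m^v)$ products with $v$ vertices. No vertex is isolated, so a spanning forest has at least $v/2$ edges. Bound the factors outside the forest by $c$, and integrate out the leaves of the forest one at a time. This bounds the absolute mean of the product by $c_rb^{v/2}=c_r\eps^v$. As $m\eps\ge1$,
\[
E\{Q(g)^r\}\le c_rm^{-r}\sum_{v\le r}(m\eps)^v=O(\eps^r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Write $h=tb$ and $\hat h_m/b=T=1+\delta$. The range $J=I_m/b$ of $t$ contains a fixed neighbourhood of $1$ and lies in a fixed compact subset of $(0,\infty)$. All bounds below are uniform in $t\in J$. Split the derivative of the criterion into its mean and a centred part:
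\[
mb\,\frac{\rm d}{{\rm d}t}CV(tb)=F(t)+Z(t),\qquad F(t)=mb^2M'(tb),\qquad F(1)=0.
\]

\emph{Step 1: the mean.} By (\ref{cv}),
\[
M(h)=R(f)+\frac{R(K)}{mh}+\int\gamma_m(u)\rho(hu)\dd u.
\]
The integral has a bounded sixth derivative in $h$, and its $j$th derivative at zero is $\mu_j(\gamma_m)\rho^{(j)}(0)$. The odd moments of $\gamma_m$ vanish, $\mu_2(\gamma_m)=-2/m$ and $\mu_4(\gamma_m)=6+O(1/m)$. On $I_m$, where $1/m=O(h^5)$, Taylor's theorem thus gives
\begin{equation}\label{M}
M^{(j)}(h)=\frac{{\rm d}^j}{{\rm d}h^j}\left\{\frac{R(K)}{mh}+\frac{h^4R(f'')}4\right\}+O(h^{6-j}),\qquad1\le j\le6.
\end{equation}
With $j=1$, the equation $M'(b)=0$ yields
\begin{equation}\label{b}
mb^5R(f'')=R(K)+O(b^2),\qquad m^{1/5}h_{m0}=C+O(m^{-2/5}).
\end{equation}
With $j=2$ we then get $F'(t)=R(K)(3t^2+2t^{-3})+O(b^2)$. The main term attains its minimum $\kappa=5R(K)$ at $t=1$, so
\begin{equation}\label{F}
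F'(t)\ge c,\qquad F(T)=\kappa\delta+O(|\delta|^3+b^2|\delta|).
\end{equation}

\emph{Step 2: the centred part.} Define
\[
\psi_t(u)=\partial_t\{t^{-1}\gamma_m(u/t)\},\qquad G_x(h)=\int\gamma_m(u)f(x-hu)\dd u.
\]
Centring the terms of (\ref{cv}) gives
\[
Z(t)=Q(\psi_t)+L(t),\qquad L(t)=2b^2\sum_{i=1}^m\left[G_{X_i}'(tb)-E\{G_{X_1}'(tb)\}\right].
\]
Uniformly in $x$, we have $G_x'(0)=0$, $G_x''(0)=O(1/m)$ and $G_x'''=O(1)$. So $L(t)$ and $L'(t)$ are sums of $m$ independent centred variables bounded by $cb^4$, and both are $O_*(m^{1/2}b^4)=O_*(\eps^3)$.

Next, $\psi_t=-2t^{-2}V(\cdot/t)$ and $\partial_t\psi_t=2t^{-3}W(\cdot/t)$, apart from terms arising from $K*K/m$. Since $(K*K)''=K'*K'$, those terms are $O(1/m)$ in both $L^1$ and $L^\infty$. Away from zero, $V$ is everywhere differentiable with a locally integrable derivative. Thus $Z$ is absolutely continuous, with $Z'(t)=Q(\partial_t\psi_t)+L'(t)$. Lemma~\ref{lem} now gives
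\begin{gather}
Z(t)=O_*(\eps),\qquad Z(1)=-2Q(V)+O_2(\eps^3),\label{Z}\\
\|Z'(t)-2Q(W)\|_2\le c\,\eps\{\omega(t)+\eps^2\},\label{Zp}
\end{gather}
where $\omega(t)^2=R\{t^{-3}W(\cdot/t)-W\}$. Dilation is continuous in $L^2$, so $\omega$ is bounded on $J$ and $\omega(t)\to0$ as $t\to1$. In particular, $Z'(t)=O_2(\eps)$.

\emph{Step 3: a tail bound.} The inequality $CV(\hat h_m)\le CV(b)$ says that $\int_1^T(F+Z)\le0$. By (\ref{F}), therefore, $c\delta^2\le|\int_1^TZ|$. If $s<|\delta|\le2s$, it follows that the integral of $|Z|$ over $J\cap[1-2s,1+2s]$ is at least $cs^2$. That integral is $O_*(s\eps)$ by (\ref{Z}), so Markov's inequality bounds the probability of the event by $c_r(\eps/s)^r$. Summing over $s,2s,4s,\ldots$ gives
\begin{equation}\label{tail}
P(|\delta|>s)\le c_r(\eps/s)^r\qquad(s>0,\ r\ge1).
\end{equation}
Hence $\delta=O_*(\eps)$, and the probability that $T$ is an endpoint of $J$ is $O(\eps^r)$ for all $r$. Now $F+Z$ vanishes at an interior minimizer and is $O_*(1)$ at each endpoint. Consequently
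\begin{equation}\label{root}
F(T)+Z(T)=O_*(\eps^p)\quad\text{for every }p,
\end{equation}
and, by (\ref{F}),
\begin{equation}\label{key}
\kappa\delta+Z(1)+\int_1^TZ'(t)\dd t=O_*(\eps^3).
\end{equation}

Fix $0<\eta<1$. On the event $|\delta|\le\eps^{1-\eta}$, the integral in (\ref{key}) is bounded by $\int_{|t-1|\le\eps^{1-\eta}}|Z'|=O_2(\eps^{2-\eta})$. The complementary event contributes less: its probability is $O(\eps^r)$ for all $r$, and (\ref{key}) itself shows that the integral is $O_*(\eps)$. Using (\ref{Z}), we conclude that
\begin{equation}\label{lin}
\delta=\frac2\kappa Q(V)+O_2(\eps^{2-\eta}).
\end{equation}

\emph{Step 4: the bias.} By the Cauchy--Schwarz inequality, (\ref{Zp}) and (\ref{tail}) with $r=4$,
\begin{align*}
E\left|\int_1^TZ'(t)\dd t-2\delta Q(W)\right|
&\le\int_JP(|\delta|>|t-1|)^{1/2}\,\|Z'(t)-2Q(W)\|_2\dd t\\
&\le c\,\eps\int_J\min\left\{1,\frac{\eps^2}{(t-1)^2}\right\}\{\omega(t)+\eps^2\}\dd t.
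\end{align*}
Substituting $t=1+\eps s$ and using dominated convergence shows that this is $o(\eps^2)=o(b)$. Take expectations in (\ref{key}). Since $E\{Z(1)\}=0$, (\ref{lin}) and Lemma~\ref{lem} give
\[
E(\delta)=-\frac4{\kappa^2}E\{Q(V)Q(W)\}+o(b)=-\frac{8bR(f)\int VW}{25R(K)^2}+o(b).
\]
In other words, $CE(\delta)=\mu_{\rm CV}m^{-1/5}+o(m^{-1/5})$. Finally,
\[
n^{1/5}\left[E\{\hat h(m,N)\}-h_{n0}\right]=m^{1/5}bE(\delta)+\left(m^{1/5}h_{m0}-n^{1/5}h_{n0}\right).
\]
By (\ref{b}), $m^{1/5}b\to C$ and the last bracket is $O(m^{-2/5})$. This proves (\ref{bias}).

\emph{Step 5: the variance.} The Hoeffding decomposition \citep{Hoeffding,ES} expresses the bounded symmetric statistic $\delta-E(\delta)$ as a sum of terms $\delta_{|S|}(X_i:i\in S)$ over the nonempty sets $S$ of indices in the subsample. Each $\delta_k$ is symmetric and has mean zero in each argument, so terms with different $S$ are uncorrelated. Let $v_k$ be the total variance of the terms with $|S|=k$. Thus $v_1=m\var\{E(\delta\mid X_1)\}$. Since $Q(V)$ consists of terms with $|S|=2$ only, (\ref{lin}) and Lemma~\ref{lem}(b) give
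\begin{equation}\label{v}
v_2=\frac{8bR(f)R(V)}{25R(K)^2}+o(b)=\{A+o(1)\}m^{-1/5},\qquad\sum_{k\ne2}v_k=O(\eps^{4-2\eta}).
\end{equation}
In particular, $\lambda_m=\{1+o(1)\}mv_1=O(m^{3/5+\eta})$.

The values of $\delta$ on two subsamples share the term indexed by $S$ exactly when both subsamples contain $S$. A given $k$-subset of the first lies in the second with probability $p_k=\prod_{j=0}^{k-1}(m-j)/(n-j)$. The covariance of the two values is therefore $\sum_kp_kv_k$, and the average $\bar\delta$ over $N$ subsamples satisfies
\[
\var(\bar\delta)=\frac1N\sum_k(1-p_k)v_k+\sum_kp_kv_k.
\]
The $p_k$ decrease, $p_1=m/n\to0$ and $p_2\sim(m/n)^2$. So (\ref{v}) yields
\[
\var(\bar\delta)=\{A+o(1)\}m^{-1/5}\left\{\frac1N+\left(\frac mn\right)^2\right\}+\frac mnv_1.
\]
Multiplying by $(m/n)^{2/5}b^2\sim C^2n^{-2/5}$ turns the last term into exactly $C^2\lambda_mn^{-7/5}$, and proves (\ref{var}).
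\end{proof}

\section*{Appendix 2. The additional variance term}

This appendix evaluates $\lambda_m$ in the smooth case. It is not used in the proof of Theorem~\ref{th1}, whose notation we keep. We approximate $\delta$ by a polynomial, as is customary for minimum contrast estimators \citep{BG}, and then repeat the count of Lemma~\ref{lem}(c).

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $q(t)=Q(\psi_t)$. By Lemma~\ref{lem}(c), $q^{(j)}(t)=O_*(\eps)$ for $0\le j\le5$. Now $G_x'''(0)=0$ and $G_x^{(4)}$ is bounded, so the argument of Step~2 shows that $L(t)$ and $L'(t)$ are $O_*(m^{1/2}b^5)=O_*(\eps^5)$.

If a process satisfies $Y(t)=O_*(x)$ uniformly on $J$, then (\ref{tail}) gives
\[
\left\|\int_1^T|Y(t)|\dd t\right\|_r\le\int_JP(|\delta|>|t-1|)^{1/(2r)}\|Y(t)\|_{2r}\dd t=O(\eps x).
\]
Apply this to $L'$ and $q^{(5)}$, and use (\ref{M}) for $F$. With errors $O_*(\eps^6)$, we may then replace $L(T)$, $q(T)$ and $F(T)$ by their Taylor polynomials at $1$ of degrees $0$, $4$ and $5$. Equation (\ref{root}) becomes
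\begin{equation}\label{fix}
\delta=\Phi(\delta)-L(1)/\kappa+O_*(\eps^6),
\end{equation}
where
\[
\Phi(x)=x-\frac1\kappa\left\{\sum_{j=1}^5F^{(j)}(1)\frac{x^j}{j!}+\sum_{j=0}^4q^{(j)}(1)\frac{x^j}{j!}\right\}.
\]
The constant and linear coefficients of $\Phi$ are $O_*(\eps)$, and the others are $O_*(1)$. So if $x$ and $y$ are $O_*(\eps)$, then $\Phi(x)=O_*(\eps)$ and $\Phi(x)-\Phi(y)=(x-y)O_*(\eps)$. Set $d_0=0$ and $d_{k+1}=\Phi(d_k)$. Induction in (\ref{fix}) gives $\delta-d_k=O_*(\eps^{k+1})$ for $k\le4$, and one more step gives
\begin{equation}\label{poly}
\delta=d_5-L(1)/\kappa+O_*(\eps^6).
\end{equation}
Here $d_5$ is a polynomial in $q(1),\ldots,q^{(4)}(1)$, of bounded degree and with bounded nonrandom coefficients.

Let $Y$ be a product of $r\ge1$ of these variables, and put $\phi(X_i)=E(Y\mid X_i)-E(Y)$. Expand the right-hand side of
\[
m\|\phi(X_1)\|_2^2=E\left\{Y\sum_{i=1}^m\phi(X_i)\right\}
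\]
as in Lemma~\ref{lem}(c). A term has $2r+1$ index positions, and it vanishes unless every index occurs at least twice. So there are still only $v\le r$ distinct indices, and $i$ is a vertex of the graph. Integrating out the leaves, with $i$ left until last, bounds the term by $c_r\eps^vE|\phi(X_1)|$. Summing as before gives $m\|\phi(X_1)\|_2\le c_r\eps^r$. The first order Hoeffding component $\sum_i\phi(X_i)$ of $Y$ is therefore $O_2(\eps m^{-1/2})=O_2(\eps^6)$.

By (\ref{poly}), the first order component of $\delta$ is $-L(1)/\kappa+O_2(\eps^6)$, whence
\[
(mv_1)^{1/2}=\frac{2mb^5}\kappa\left[\var\{b^{-3}G_{X_1}'(b)\}\right]^{1/2}+O(\eps).
\]
Taylor's theorem and $\mu_4(\gamma_m)\to6$ show that $b^{-3}G_x'(b)\to f^{(4)}(x)$ boundedly. Together with (\ref{b}), this gives $\lambda_m\to B$.

Suppose that $B=0$. Then $f^{(4)}$ is constant on the closure of $\{f>0\}$ and zero elsewhere. Being continuous, it is constant on the whole line, so $f$ is a polynomial, which no density is. Thus $B>0$, and the last assertion follows from (\ref{iff}).
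\end{proof}

\end{document}
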